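# Piecewise-Stationary Multi-Objective Multi-Armed Bandit with a Rarely Changing Pareto Front

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a breakpoint costs in a multi-objective bandit when it leaves the set of Pareto optimal arms unchanged. With one objective, such a breakpoint is known to be free. With two it is not, but it is $K$ times cheaper than existing bounds suggest. For $K\ge4$ arms, horizon $T$, and $\gamma_T$ evenly spaced or announced breakpoints, of which at most $S$ change the front, we prove that the minimax Pareto regret is $\min\{T,\sqrt{(K(S+1)+\gamma_T)T}\}$ up to logarithmic factors. The best earlier guarantee in these parameters is of order $\sqrt{K(\gamma_T+1)T}$. Comparing reward vectors is essential: every policy based on a fixed linear scalarization pays the earlier rate, up to a logarithm, even if the front never changes. Finally, we show that the new rate is unattainable when breakpoints are neither spaced nor announced.

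## I. Introduction

In a multi-armed bandit (MAB) problem, an agent repeatedly pulls one of $K$ arms and observes only that arm's reward. In the multi-objective version (MoMAB), the reward is a vector, such as the communication and detection performance of a waveform in joint communication and sensing (JCAS). The Pareto front then takes the place of the best arm.

In [1], the authors introduce Pareto regret, which charges each pull its distance from the front. In [2], the authors bound a cumulative variant of it by the regret in any one objective; see also [3]. In [4], the stationary problem is shown to be no harder than its easiest objective. These results suggest that one objective suffices for minimizing Pareto regret.

The non-stationary problem with one objective is well understood. With $\gamma_T$ breakpoints, the optimal regret is $\tilde\Theta(\sqrt{K(\gamma_T+1)T})$ [5], [6]. Moreover, $\gamma_T$ can be replaced by the number $S$ of changes of the best arm [5], even if $S$ is unknown [7], [8]. The remaining breakpoints cost nothing.

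For the piecewise-stationary MoMAB problem, Rezaei Balef and Maghsudi [9] restart a Pareto UCB policy whenever a detector reports a change. Their gap-dependent bound charges a new exploration of all arms to each breakpoint. Running [5]–[8] on one objective gives the worst-case bound $\tilde O(\sqrt{K(\gamma_T+1)T})$. A stable front does not improve this bound, because the best arm of that objective can move within the front at every breakpoint.

To our knowledge, regret has not been studied in terms of the number of changes of the front. The closest result is in [10], where the authors show that an always-safe arm does not ensure sublinear regret in dueling bandits whose preferences change at every round.

We determine this regret up to logarithmic factors. Under the square root, a breakpoint that changes the front contributes $K$, and any other breakpoint contributes $1$. Our policy borrows random exploration at several scales and the episode rule from [6], [7], and the use of an incumbent and challengers from [10], [11]. Its analysis rests on the fact that the front is absorbing when only a dominating arm can unseat the incumbent. Our main lower bound adapts the moment-matching method of [12], [13].

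## II. Pareto Challenger Policy for MoMAB

There are $K$ arms and $D$ objectives. At round $t$, arm $i$ has reward $\vec r_i(t)\in[0,1]^D$ with mean $\vec\mu_i(t)$. The distributions are fixed before play, and rewards are independent across rounds. The objectives may be dependent. The horizon consists of $\gamma_T+1$ segments on which the means are constant. A *breakpoint* is the first round of a segment other than the first.

**Definition 1** (Pareto Front). Arm $k$ dominates arm $i$ at round $t$ if $\mu_k^j(t)\ge\mu_i^j(t)$ for all $j$, with at least one strict inequality. The front $\mathcal A^*(t)$ is the set of undominated arms. A *departure* is a round $t$ with $\mathcal A^*(t-1)\not\subseteq\mathcal A^*(t)$.

**Definition 2** (Pareto Regret [1]). If $I_t$ is the arm pulled at round $t$, then
$$\Delta_{i,t}=\max_k\min_j\big(\mu_k^j(t)-\mu_i^j(t)\big),\qquad R(T)=\mathbb E\sum_{t=1}^T\Delta_{I_t,t}.$$
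The maximum is attained by an arm of the front, and arms of the front have zero gap.

Let $S$ be an upper bound on the number of departures. Any bound on the number of changes of the front will do. The agent knows $T$ and an integer $L\le T$ for which one of the following holds.

- **(A) Spaced breakpoints.** Every segment has at least $L$ rounds. The agent does not know where the breakpoints are.
- **(B) Announced breakpoints.** There are at most $T/L$ segments, of any lengths, and an ideal detector reports each breakpoint when it occurs.

In both cases $\gamma_T+1\le T/L$. We assume nothing about the sizes of the gaps or of the changes.

### A. Pareto Challenger Policy

Assume $L\ge4$, since otherwise the rate $T/\sqrt L$ is trivial. Let $h\le\log_2L$ be the largest integer with $h2^{h+1}\le L$, and let $\lambda=\log(2K^2DT^3)$.

We group the rounds into *frames* of $2h$ rounds. Each *scale* $\ell\in\{1,2,4,\dots,2^{h-1}\}$ owns two fixed positions in every frame. For each scale $\ell$, we group the frames into consecutive *blocks* of $2\ell$ frames. A block thus spans $4h\ell\le L$ rounds.

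The policy keeps an incumbent $a$. A *duel* takes place within one block. In each frame it pulls $a$ and then a challenger $k$, using the two rounds of its scale. For an interval $J$ of its frames, $Y^j(J)$ denotes the challenger's total reward minus the incumbent's in objective $j$. A function $\rho>0$ sets the exploration rate.

**Algorithm 1: Pareto Challenger Policy**

Set $a\leftarrow1$, $U\leftarrow\{1,\dots,K\}$ and $n\leftarrow0$. In each frame:

1. For each scale $\ell$ at which a block begins, open a duel with probability $\min\{1,\rho(n)\sqrt\ell\}$. Draw its challenger uniformly from all $K$ arms.
2. Play the frame. A scale with no open duel pulls $a$ twice.
3. Close every duel for which $Y^j(J)<-\sqrt{\lambda|J|}$ for some $j$ and $J$. Under (B), close all duels if the frame contained a breakpoint.
4. Close every remaining duel whose block is now complete. It is *won* if $Y^j(J)>\sqrt{\lambda\ell}$ for every $j$ and for both halves $J$ of the block.
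5. If some duel is won, let $k$ be the winning challenger of smallest scale and *evict* $a$:
   - Close all duels and set $n\leftarrow n+1$.
   - Set $U\leftarrow U\setminus\{a\}$. If $U$ is empty, reset it to $\{1,\dots,K\}$.
   - Toss a fair coin. On heads set $a\leftarrow k$, and on tails set $a\leftarrow\min U$.

Pull $a$ in any rounds left after the last frame.

An arm of the front can look dominated when rewards are averaged across a breakpoint. Testing both halves in Step 4 excludes this.

**Theorem 1** (Regret Bound of the Pareto Challenger Policy). *Let $\rho:[0,\infty)\to(0,\infty)$ be nondecreasing and concave. Under (A) or (B), with at most $S$ departures,*
$$R(T)\le72h\sqrt\lambda\left(\frac T{\sqrt L}+T\rho\big(2K(S+1)\big)+K\sum_{s=0}^S\frac1{\rho(s)}\right).$$

Substituting two choices of $\rho$ gives the following.

**Corollary 1** (Known and Unknown $S$). *If $S$ is known, the constant $\rho=\sqrt{K(S+1)/T}$ gives*
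$$R(T)\le72h\sqrt\lambda\left(T/\sqrt L+2\sqrt{K(S+1)T}\right).$$
*Otherwise, $\rho(n)=K^{1/4}\sqrt{(n+1)/T}$ gives, for all $S$ simultaneously,*
$$R(T)\le72h\sqrt\lambda\left(T/\sqrt L+4K^{3/4}\sqrt{(S+1)T}\right).$$

For evenly spaced or announced breakpoints, we can take $L=\lfloor T/(\gamma_T+1)\rfloor$. The first bound is then $\tilde O(\sqrt{(K(S+1)+\gamma_T)T})$.

## III. Lower Bounds for Piecewise-Stationary MoMABs

Below, $c>0$ is a universal constant. The first result shows that both terms of the bound for known $S$ are necessary.

**Theorem 2** (Minimax Lower Bound). *Let $D\ge2$, $K\ge4$ and $S+1\le T/L$. For every policy, each of the following holds in some Bernoulli environment that satisfies both (A) and (B).*

*(i) The front changes at most $S$ times, and $R(T)\ge c\min\{T,\sqrt{K(S+1)T}\}$.*

*(ii) The front consists of the same three arms at all rounds, and*
$$R(T)\ge\frac{cT}{\sqrt L\,\log^2(2T/L)}.$$

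*For $D=2$, the objectives in these environments are independent.*

Call a policy *scalarized* if, for a fixed $\alpha\in[0,1]$, it sees each reward only through a coin of bias $\alpha r^1+(1-\alpha)r^2$. For Bernoulli rewards, this includes every policy that reads one fixed objective.

**Theorem 3** (Cost of Scalarization). *Let $D=2$ and $K\ge16\log(16T/L)$. For every scalarized policy, there is a Bernoulli environment satisfying (A) and (B), with a front that never changes, in which*
$$R(T)\ge cT\min\left\{1,\frac{\sqrt{K/L}}{\log(16T/L)}\right\}.$$

The last result shows that an assumption such as (A) or (B) is needed. Its construction uses dependent objectives.

**Theorem 4** (Unspaced and Unannounced Breakpoints). *Let $D=2$, $T=n^6$ and $K=2n^5$, with $n$ sufficiently large. For every policy that receives no announcements, there is an environment with $\gamma_T\le3n^5$ and a front that never changes in which $R(T)\ge T/40$.*

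With announcements, Corollary 1 gives $\tilde O(T^{11/12})$ on the same class. An ideal change detector therefore improves the minimax rate polynomially.

## IV. Examples

Both examples are analytical; we report no simulations.

**Toy Example:** A JCAS transmitter has four waveforms, whose roles are shuffled in every segment. Two have equal performance, one communicates slightly worse, and one has a fluctuating detection probability. When that probability rises, the last waveform beats the weak communicator in both objectives. Suppose it rises only when one particular waveform plays the weak communicator. The other three are then always safe. However, the fluctuations can be chosen so that their low-order moments reveal nothing about the unsafe waveform. This is the environment behind Theorem 2(ii).

**Comparison of Rates:** Let $K=L=\sqrt T$ and $S=0$. The earlier bound $\sqrt{K(\gamma_T+1)T}$ is linear in $T$, and every scalarized policy has worst-case regret $\Omega(T/\log T)$. Algorithm 1 has regret $\tilde O(T^{3/4})$, which is optimal up to logarithms.

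## V. Conclusions

We determined, up to logarithmic factors, the cost of breakpoints that preserve the Pareto front. They are not free, as they are with one objective, but they do not require exploring all arms again. Attaining the optimal rate requires comparing reward vectors. Our policy needs $L$, and without knowledge of $S$ it loses a factor $K^{1/4}$ in one term. We do not know whether either limitation can be removed.

## Appendix

### A. Definitions

**Definition 3** (Weak Front). Let $D=2$. A set $F$ of arms is a weak front if no arm of $F$ exceeds another arm of $F$ in both objectives, and every arm outside $F$ is coordinatewise at most some arm of $F$.

**Definition 4** (Clean Frames and Stretches). A frame is *clean* if it contains no breakpoint. Cut each maximal run of clean frames after every frame that ends with an eviction. The resulting pieces are *stretches*. During play in a stretch, the means, the incumbent and the counter $n$ are constant.

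### B. Auxiliary Lemmas

**Lemma 1** (Transfer of Gaps). *For all arms $a$ and $k$, $\Delta_{k,t}\le\Delta_{a,t}+\max_j(\mu_a^j(t)-\mu_k^j(t))$.*

*Proof.* For every arm $i$, $\min_j(\mu_i^j-\mu_k^j)\le\min_j(\mu_i^j-\mu_a^j)+\max_j(\mu_a^j-\mu_k^j)$. Maximize over $i$. ∎

**Lemma 2** (Breaking Ties). *Suppose the means lie in $[0,b]^2$, where $0<b\le1$, and $F$ is a weak front. Then an arbitrarily small perturbation within that square makes the front exactly $F$.*

*Proof.* First contract the means slightly towards the center of the square, which preserves all comparisons. For small $\eta>0$, map each mean $(x,y)$ in $F$ to $(x-\eta y,\,y-\eta x)$, and each other mean to $(x-2\eta,\,y-2\eta)$. Every arm outside $F$ is now dominated by an arm of $F$.

Two distinct means in $F$, suitably ordered, differ by $(u,v)$ with $u\ge0\ge v$. Their new difference has $u-\eta v>0>v-\eta u$. Hence no arm of $F$ dominates another. By transitivity, no arm outside $F$ dominates one in $F$. ∎

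In our lower bounds, the rewards take finitely many values, with probabilities continuous in the means. The regret of a fixed policy is therefore continuous in the means. By Lemma 2, applied to each segment, *it suffices to construct environments with a fixed weak front*.

**Lemma 3** (Moment Matching). *Let $m\ge1$ and $\delta=1/(4m^2)$. There are finitely supported distributions $\nu_0$ on $[-1,0]$ and $\nu_1$ on $[-1,0]\cup\{\delta\}$ that have the same first $m$ moments and satisfy $\nu_1(\{\delta\})\ge2/3$.*

*Proof.* Let $y_i=(\cos(i\pi/m)-1)/2$ for $0\le i\le m$, and let $w_i=\prod_{l\ne i}(\delta-y_l)/(y_i-y_l)$. By Lagrange interpolation, $p(\delta)=\sum_iw_ip(y_i)$ for every polynomial $p$ of degree at most $m$. In particular, $\sum_iw_i=1$.

The sign of $w_i$ is $(-1)^i=C_m(1+2y_i)$, where $C_m$ is the Chebyshev polynomial. Since $\cosh(2\sqrt\delta)\ge1+2\delta$,
$$\sum_i|w_i|=C_m(1+2\delta)\le\cosh(2m\sqrt\delta)<2.$$
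Thus $Z=\sum_iw_i^+=1+\sum_iw_i^-<3/2$. Let $\nu_0$ put mass $w_i^+/Z$ on $y_i$. Let $\nu_1$ put mass $w_i^-/Z$ on $y_i$ and mass $1/Z$ on $\delta$. The interpolation identity gives equality of the moments. ∎

**Lemma 4** (Change of Measure, as in [5]). *Suppose that, during an interval of $u$ rounds, each pull of arm $k$ shows $d$ independent bits. Let $\mathbb E$ and $\mathbb E'$ refer to environments that differ only in that these bits have mean $1/2$ and $1/2+\epsilon$, respectively, where $0<\epsilon\le1/4$. The number $N_k$ of pulls of $k$ in the interval satisfies*
$$\mathbb E'N_k\le\mathbb EN_k+\epsilon u\sqrt{2d\,\mathbb EN_k}.$$

*Proof.* Each bit contributes relative entropy $-\frac12\log(1-4\epsilon^2)\le4\epsilon^2$. Apply the chain rule and Pinsker's inequality. ∎

### C. Proof of Theorem 1

Draw the rewards of all arms at all rounds in advance. This table defines $Y^j(J)$ for every ordered pair of arms, scale, objective and interval of frames. There are at most $K^2DT^2$ such sums, each with $2|J|$ independent terms of range one. By Hoeffding's inequality, with probability at least $1-1/T$ they all satisfy
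$$|Y^j(J)-\mathbb EY^j(J)|\le\sqrt{\lambda|J|}.\tag{1}$$
The other tables contribute at most $1$ to the regret.

Fix a table satisfying (1). From now on, expectations are over the policy's randomness. This consists of independent draws for each block, which decide the opening and the challenger, and an independent coin for each frame. Let $N$ be the final number of evictions.

*Step 1: Evictions are justified.* A duel contains at most one frame that is not clean. Under (A), this holds because a block spans at most $L$ rounds. Under (B), the duel is closed after such a frame.

A won duel therefore has a clean half. On that half, (1) gives $\mu_k^j>\mu_a^j$ for all $j$. Hence an evicted arm is off the front at some round of the duel that evicts it.

*Step 2: Evictions are few.* Call the time from the start, or from a reset of $U$, to the next reset a *sweep*. Take an arm that is on the front at the first round of a completed sweep. It is evicted by a duel opened in that sweep, so by Step 1 the sweep contains a departure.

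Thus at most $S$ sweeps are completed, and at most $K(S+1)-1$ evictions remove an arm from $U$. After tails the incumbent is in $U$, so the next eviction, if there is one, removes an arm from $U$. Hence tails occurs at most $K(S+1)$ times. Each coin is independent of whether it is used, so
$$\mathbb EN\le2K(S+1).\tag{2}$$

*Step 3: The front is absorbing.* Let $n_b$ be the counter at the start of a block $b$ of scale $\ell$. Call $b$ a *trial* if

- it is complete and all its frames are clean;
- the incumbent at its start has gap $\Delta>2\sqrt{\lambda/\ell}$, and $\rho(n_b)\sqrt\ell\le1$;
- no duel of another scale is won in any of its frames.

For a trial, let $k_b$ be the first arm of the front that attains the gap $\Delta$. Call the trial a *success* if its duel opens, its challenger is $k_b$, and the coin of its last frame is heads.

The duel of $b$ can be won only in its last frame, and it does not affect the other scales before then. Therefore the event that $b$ is a trial, together with $n_b$ and $k_b$, is independent of the draws for $b$ and of that coin. Given this information, a trial succeeds with probability $\rho(n_b)\sqrt\ell/(2K)$.

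In a success, (1) gives $Y^j(J)\ge|J|\Delta-\sqrt{\lambda|J|}$ for all $j$ and $J$. The duel is never closed early, and it is won. It is the only winner, so $k_b$ becomes the incumbent.

Overlapping blocks are nested, so the third condition implies that successful blocks are disjoint. Consider two consecutive successes. The arm installed by the first is on the front at the end of that block. Either it is evicted before the second block starts, or it is the incumbent there and has a positive gap. In both cases it has left the front, using Step 1 in the first case. So a departure lies between the ends of the two blocks.

There are thus at most $S+1$ successes, and the $(s+1)$-th has $n_b\ge s$. Writing $\ell_b$ for the scale of $b$, we obtain
$$\mathbb E\sum_{\text{trials }b}\sqrt{\ell_b}=2K\,\mathbb E\sum_{\text{successes }b}\frac1{\rho(n_b)}\le2K\sum_{s=0}^S\frac1{\rho(s)}.\tag{3}$$

*Step 4: The cost of the challengers.* Frames that are not clean and leftover rounds cost at most $2hT/L$ in total. In clean frames, Lemma 1 lets us charge every round the incumbent's gap, and each challenger's pull the additional amount $d=\max_j(\mu_a^j-\mu_k^j)^+$.

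The clean frames of a duel form at most two runs. In a run of $u\le2\ell$ frames, the duel was still open after the first $u-1$. By (1) and the closing rule, $(u-1)d\le2\sqrt{\lambda(u-1)}$. The additional cost of a duel is therefore at most $2(2\sqrt{2\lambda\ell}+1)\le8\sqrt{\lambda\ell}$.

Scale $\ell$ has at most $T/(2h\ell)$ blocks, and each opens a duel with probability at most $\sqrt\ell\,\mathbb E\rho(N)$. Summing over the $h$ scales, the expected additional cost is at most
$$4\sqrt\lambda\,T\,\mathbb E\rho(N).\tag{4}$$

*Step 5: The cost of the incumbent.* Let $\bar\ell=2^{h-1}$. The maximality of $h$ gives $\bar\ell\ge L/(16h)$. Consider a stretch with counter $n$ and incumbent gap $\Delta$. The stretches with $\Delta\le\sqrt{8\lambda}\max\{\rho(n),\bar\ell^{-1/2}\}$ cost in total at most
$$\sqrt{8\lambda}\,T\big(\rho(N)+4\sqrt{h/L}\big).\tag{5}$$

For any other stretch, let $\ell$ be the least power of two with $\Delta>2\sqrt{\lambda/\ell}$. As $\Delta\le1$, we have $\ell\ge2$, so $\Delta\le\sqrt{8\lambda/\ell}$. Consequently $\ell<\min\{\rho(n)^{-2},\bar\ell\}$, and $\ell$ is one of the scales.

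Cover the stretch by blocks of scale $\ell$. Its part in each block costs at most $4h\ell\Delta\le12h\sqrt{\lambda\ell}$. All these blocks except possibly the first and the last are trials, because an eviction can occur only in the last frame of a stretch. These interior blocks are distinct for distinct stretches.

At most $T/L$ stretches begin at the first frame or after a frame that is not clean. For these we use $\sqrt\ell\le\sqrt L$. Every other stretch begins just after the $n$-th eviction for some $n$, and we use $\sqrt\ell\le1/\rho(n)$. The stretches not counted in (5) thus cost at most
$$24h\sqrt\lambda\left(\frac T{\sqrt L}+\sum_{n=1}^N\frac1{\rho(n)}\right)+12h\sqrt\lambda\sum_{\text{trials }b}\sqrt{\ell_b}.\tag{6}$$

*Step 6: Summation.* Both $\rho$ and the linear interpolation of $x\mapsto\sum_{n=1}^x1/\rho(n)$ are concave and nondecreasing. By (2) and Jensen's inequality,
$$\mathbb E\rho(N)\le\rho(2K(S+1)),\qquad\mathbb E\sum_{n=1}^N\frac1{\rho(n)}\le\sum_{n=1}^{2K(S+1)}\frac1{\rho(n)}\le2K\sum_{s=0}^S\frac1{\rho(s)}.$$
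Add $1+2hT/L$ and (4)–(6), and use (3). After factoring out $h\sqrt\lambda$, the three terms of the theorem have coefficients at most $39$, $7$ and $72$. ∎

### D. Proof of Theorem 2

We use two independent Bernoulli objectives. For $D>2$, repeat the second reward coordinate. Rounds left over after dividing the horizon join the last segment, and we ignore their regret.

*Part (i).* This is the standard argument of [5]. Use $S+1$ segments of length $u=\lfloor T/(S+1)\rfloor\ge L$, and let $\epsilon=\frac14\min\{1,\sqrt{K/u}\}$. In each segment, an independently and uniformly chosen arm has mean $(\frac12+\epsilon,\frac12+\epsilon)$, and the others have mean $(\frac12,\frac12)$.

By Lemma 4 and concavity, the chosen arm is pulled at most $u/K+2\epsilon u\sqrt{u/K}\le3u/4$ times in expectation. The average regret is at least $\epsilon u(S+1)/4\ge\epsilon T/8$.

*Part (ii).* Use $G=\lfloor T/L\rfloor$ segments of length $L$. Let $\epsilon=1/(100\sqrt L)$ and $m=\lceil\log(2G)\rceil$, and take $\delta,\nu_0,\nu_1$ from Lemma 3. Arms $5,\dots,K$ always have mean $(\frac14,\frac14)$. Independently in each segment, arms $1,\dots,4$ receive the following roles in uniformly random order.

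| Role | Mean |
|---|---|
| anchor (two arms) | $(\frac12,\frac12)$ |
| riser | $(\frac12,\frac12+\epsilon x)$ |
| laggard | $(\frac12-\epsilon,\frac12)$ |

The number $x$ is drawn afresh in each segment. Under $\mathbb P_0$ it has law $\nu_0$. Under $\mathbb P_z$, for $z\in\{1,\dots,4\}$, it has law $\nu_1$ if $z$ is the laggard and law $\nu_0$ otherwise.

*The front is fixed.* Under $\mathbb P_z$, the set $F=\{1,\dots,4\}\setminus\{z\}$ is a weak front in every segment. Indeed, among the four roles, only the riser can exceed another in both objectives, and that other is the laggard. This requires $x>0$, in which case the laggard is $z$. Also, $F$ contains an anchor, and every arm outside $F$ is coordinatewise at most an anchor.

*The past does not reveal $z$.* Condition on the roles in one segment. Its reward tables under $\mathbb P_z$ and $\mathbb P_0$ can differ in law only through the riser's $L$ rewards in the second objective. Encode these as $\sigma\in\{-1,1\}^L$. If $x\sim\nu_i$, their density with respect to the uniform law is
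$$f_i(\sigma)=\int\prod_{t=1}^L(1+2\epsilon x\sigma_t)\,d\nu_i(x).$$
Expand the product. The monomials in $\sigma$ are orthonormal, and those of degree at most $m$ cancel in $f_1-f_0$. Hence
$$\|f_1-f_0\|_2^2\le4\sum_{l>m}\binom Ll(4\epsilon^2)^l\le4\sum_{l>m}2500^{-l}.$$
The total variation distance for one segment is at most $\frac12\|f_1-f_0\|_2\le50^{-m}/49$. Over all $G$ segments it is below $0.02$.

*The present does not reveal the roles.* Fix a round $t$ in segment $g$. Let $\mathbb Q$ be the law under which earlier segments follow $\mathbb P_0$ and arms $1,\dots,4$ have mean $(\frac12,\frac12)$ in segment $g$.

Let $\theta$ consist of the roles and $x$ in segment $g$. It is independent of earlier segments. Given $\theta$, a pull in segment $g$ has relative entropy at most $4\epsilon^2$ with respect to its law under $\mathbb Q$. By Pinsker's inequality, this segment adds at most $\sqrt{2L\epsilon^2}<0.02$ in total variation. With $E_z=\{z\}\cup\{5,\dots,K\}$, we get
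$$\mathbb P_z(I_t\in E_z\mid\theta)\ge\mathbb Q(I_t\in E_z)-0.04.$$

Under $\mathbb P_z$, with probability at least $\frac14\cdot\frac23$, arm $z$ is the laggard and $x=\delta$. Every arm of $E_z$ then has gap at least $\epsilon\delta$. The sets $E_z$ cover all arms, so
$$\frac14\sum_{z=1}^4\mathbb E_z\Delta_{I_t,t}\ge\frac{\epsilon\delta}6\left(\frac14-0.04\right)\ge\frac{\epsilon\delta}{30}.$$
Summing over $GL\ge T/2$ rounds, some environment in the support of some $\mathbb P_z$ has regret at least $T/(24000\,m^2\sqrt L)$. Lemma 2 completes the proof. ∎

### E. Proof of Theorem 3

By symmetry, assume $\alpha\ge1/2$. Use $G=\lfloor T/L\rfloor$ segments as above, and set
$$q=\frac{2\log(16G)}K\le\frac18,\qquad\epsilon=\min\left\{\frac14,\frac1{5q\sqrt{KL}}\right\}.$$
Put each arm in $F$ independently with probability $1/2$, once for the whole horizon. Independently in each segment, make each arm *high* with probability $q$ and *low* otherwise.

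| Arm | Mean |
|---|---|
| high | $(\frac12+\epsilon,\frac12+\epsilon)$ |
| low, in $F$ | $(\frac12-\frac{1-\alpha}\alpha\epsilon,\frac12+\epsilon)$ |
| low, outside $F$ | $(\frac12,\frac12)$ |

Except with probability $G(1-q/2)^K\le1/16$, every segment has a high arm in $F$. On this event $F$ is always a weak front, and low arms outside $F$ have gap $\epsilon$.

The policy's coin has bias $\frac12+\epsilon$ for high arms and $\frac12$ for low arms. The labels and the actions are therefore jointly independent of $F$.

In a given segment, let $n_k$ be the expected number of pulls of $k$ given that $k$ is low. Then $(1-q)\sum_kn_k\le L$. Apply Lemma 4 with $d=1$, conditionally on all other labels, and use concavity. The expected number of pulls of high arms is at most
$$q\sum_k\big(n_k+\epsilon L\sqrt{2n_k}\big)\le\frac L7+q\epsilon L\sqrt{\frac{16KL}7}\le\frac L2.$$
By independence, low arms outside $F$ receive at least $GL/4$ pulls in expectation. The exceptional event accounts for at most $GL/16$ of them. Hence some environment with a fixed weak front has regret at least $3\epsilon GL/16\ge3\epsilon T/32$. Apply Lemma 2. ∎

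### F. Proof of Theorem 4

Rewards take values in $\{(0,0),(1,0),(0,1)\}$, so their law is an affine function of their mean in $[0,\frac12]^2$. We write means in units of $1/16$.

Split the arms into halves $H_1,H_2$, and the horizon into $n^5$ periods of $n$ rounds. In each period, some arms are *marked*. An arm of $H_1$ has nominal mean $(6,4)$, or $(5,7)$ if marked. An arm of $H_2$ has nominal mean $(4,6)$, or $(7,5)$ if marked. Let $q=7n^{-5}\log n$.

Under $\mathbb P_z$, for $z\in\{1,2\}$, the periods are independent. In each, the arms of $H_z$ are marked independently with probability $q$. The period is independently assigned one of two types.

- With probability $1-1/n$ it is *calm*. No arm of $H_{3-z}$ is marked, and all means are nominal.
- With probability $1/n$ it is *turbulent*. The arms of $H_{3-z}$ are marked independently with probability $nq$ and have their nominal means. At every round, each arm of $H_z$ independently receives a mean from $\{(8,0),(0,8),(8,8)\}$, with expectation equal to its nominal mean. The point $(8,8)$ has probability at least $1/4$.

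With probability $1-o(1)$, the following all hold:

- Every period has a marked arm in $H_z$, since $n^5(1-q)^{n^5}\le n^{-2}$.
- Every turbulent round has an arm of $H_z$ at $(8,8)$, since $T(3/4)^{n^5}\to0$.
- At most $2n^4$ periods are turbulent, by Chebyshev's inequality.

On this event, $H_z$ is always a weak front and $\gamma_T\le3n^5$. Moreover, all but $o(T)$ rounds are calm, and in calm rounds every arm of $H_{3-z}$ has gap $1/16$.

Let $\mathbb Q$ mark all arms independently with probability $q$ in each period and use nominal means. Given the marks, the rewards have the same law under $\mathbb P_z$ and $\mathbb Q$, because that law is affine in the mean.

In a period, the policy pulls at most $n$ arms of each half. Given the type of the period, the marks within a half are i.i.d., so we may assign them in order of first pull. It therefore suffices to compare the laws of the first $n$ marks of $H_{3-z}$. Both laws are exchangeable, so it suffices to compare the laws of their sum $M$.

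In both cases $\mathbb EM=nq\le1$. The total variation distance from the law of $M$ to Bernoulli$(nq)$ is $\mathbb E[M\mathbf 1_{\{M\ge2\}}]\le\mathbb E[M(M-1)]$. This is at most $n^3q^2$ under $\mathbb P_z$ and at most $n^2q^2$ under $\mathbb Q$. Over all periods, the laws of the observations differ by at most $2n^8q^2=o(1)$.

Choose $z$ so that $H_{3-z}$ receives at least $T/2$ pulls in expectation under $\mathbb Q$. Under $\mathbb P_z$, it receives at least $(\frac12-o(1))T$ pulls in expectation, even if we count only calm rounds on the event above. Some environment in that event thus has regret at least $(\frac1{32}-o(1))T$. Apply Lemma 2 with $b=1/2$. ∎

## References

[1] M. M. Drugan and A. Nowé, "Designing multi-objective multi-armed bandits algorithms: A study," *IJCNN*, 2013.

[2] M. Xu and D. Klabjan, "Pareto regret analyses in multi-objective multi-armed bandit," *ICML*, 2023.

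[3] C. Guan and M. Xu, "The role of coordinates in Pareto regret for adversarial multi-objective bandits," arXiv:2609.23092, 2026.

[4] C. Guan and M. Xu, "Are stochastic multi-objective bandits harder than single-objective bandits?" arXiv:2604.07096, 2026.

[5] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[6] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," *COLT*, 2019.

[7] Y. Abbasi-Yadkori, A. György, and N. Lazić, "A new look at dynamic regret for non-stationary stochastic bandits," arXiv:2201.06532, 2022.

[8] J. Suk and S. Kpotufe, "Tracking most significant arm switches in bandits," *COLT*, 2022.

[9] A. Rezaei Balef and S. Maghsudi, "Piecewise-stationary multi-objective multi-armed bandit with application to joint communications and sensing," arXiv:2302.05257, 2023.

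[10] J. Suk and A. Agarwal, "When can we track significant preference shifts in dueling bandits?" *NeurIPS*, 2023.

[11] Y. Yue, J. Broder, R. Kleinberg, and T. Joachims, "The K-armed dueling bandits problem," *J. Comput. Syst. Sci.*, 2012.

[12] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Relat. Fields*, 1999.

[13] A. Juditsky and A. Nemirovski, "On nonparametric tests of positivity/monotonicity/convexity," *Ann. Statist.*, 2002.
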